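# Optimal Generalisation Bounds via Interpolation at Every Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

The KL–Wasserstein bound of Viallard, Haddouche, Şimşekli and Guedj transports the posterior once, then pays the usual $\sqrt{\mathrm{KL}/m}$. We replace this last term by an integral that records how quickly sets of predictors gain mass when they are enlarged. Up to an absolute constant, and with no further assumption, the new bound is never larger. For Lipschitz losses it can be smaller by a power of $m$, even where chaining over balls is vacuous. We prove a matching converse for every Polish metric space, prior, sample size and KL budget. For a Gaussian prior, the resulting rate involves only about $\mathrm{KL}$ leading eigenvalues of the covariance.

## 1 Introduction

A generalisation bound compares what a predictor achieves on its training data with what it achieves on new data. Take a hypothesis space $\mathcal H$, a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$ and an i.i.d. sample $\mathcal S=(z_1,\dots,z_m)\sim\mathcal D^m$. The quantity to control is the gap

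$$\Delta_{\mathcal S}(h)=\Big|\mathbb E_{z\sim\mathcal D}\,\ell(h,z)-\frac1m\sum_{i=1}^m\ell(h,z_i)\Big|.$$

PAC-Bayes theory bounds its average under a posterior $\rho$ through the divergence $\mathrm{KL}(\rho\|\pi)$ to a prior $\pi$ (McAllester, 2003; Maurer, 2004).

The KL divergence ignores the distances between predictors. Transport bounds use them (Amit et al., 2022; Beck et al., 2026), and Viallard et al. (2024) combine the two approaches through an intermediate distribution $\eta$. To gain from transport, these results need the gap itself to have a small Lipschitz constant on all of $\mathcal H$. The constant inherited from a Lipschitz loss is too large (see Picard-Weibel et al., 2025, Appendix A.1).

Chaining does exploit the regularity of the loss, and it has several PAC-Bayesian forms (Audibert & Bousquet, 2007; Miyaguchi, 2019; Clerico et al., 2022; Li & Xu, 2026). For Gaussian processes it is sharp, also at a random index and for Gibbs averages (Talagrand, 1987; Liu, 2025; Chu & Raginsky, 2026). A Lipschitz loss, however, is much more constrained than a process with sub-Gaussian increments, because each function $\ell(\cdot,z)$ inherits the concentration properties of the prior. We determine how much this constraint is worth.

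**Contributions.**

1. We strengthen the KL–Wasserstein theorem of Viallard et al. (2024) by replacing its KL term with an *isoperimetric complexity* (Theorem 4.1). This is the Fernique–Talagrand integral, with balls around points replaced by neighbourhoods of sets.
2. We show that the new term is minimax optimal for Lipschitz losses, up to absolute constants, separately for each space and each prior (Theorem 5.1). To our knowledge, this minimax rate had not been identified.
3. We compute the rate for Gaussian priors (Corollary 6.1). In one example it is $m^{-1/2}$, against $m^{-1/6}$ for the earlier theorem.

**Outline.** Section 2 recalls the bound to be improved. Section 3 gives a general template, which Section 4 turns into a generalisation bound. Section 5 contains the converse, and Section 6 treats Gaussian priors. Auxiliary facts are in Appendix A and proofs in Appendix B.

## 2 Notation and Background

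**Setting.** The space $(\mathcal H,d_{\mathcal H})$ is Polish, $\mathcal P(\mathcal H)$ is the set of its Borel probability measures, and losses are jointly measurable. Let $d\le1$ be a Borel pseudometric on $\mathcal H$. A problem $(\mathcal Z,\mathcal D,\ell)$ with $\ell\in[0,1]$ is *$d$-Lipschitz* if

$$|\ell(h,z)-\ell(h',z)|\le d(h,h')\qquad\text{for all }h,h',z.$$

A $\lambda$-Lipschitz loss allows $d=1\wedge\lambda d_{\mathcal H}$. Every loss allows $d=\mathbf 1\{h\ne h'\}$.

We write $\mathrm W_1$ and $\mathrm W_d$ for the optimal transport costs associated with $d_{\mathcal H}$ and $d$. The neighbourhood $B^r=\{h:d(h,B)\le r\}$ of a Borel set is universally measurable. Partitions are finite and Borel, and their entropy is $H_\eta(\mathcal Q)=\sum_{B\in\mathcal Q}\eta(B)\ln\frac1{\eta(B)}$. As usual, suprema over posteriors are taken to be measurable in $\mathcal S$, which is automatic if $(\mathcal H,d)$ is separable. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are absolute.

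**The KL–Wasserstein bound.** Suppose that, for every $\delta'$, the function $\Delta_{\mathcal S}^2$ is $L(m,\delta')$-Lipschitz with probability $1-\delta'$. Viallard et al. (2024, Theorem 4.1) prove that, with probability at least $1-\delta$, all $\rho,\eta\in\mathcal P(\mathcal H)$ satisfy

$$\mathbb E_\rho\Delta_{\mathcal S}\le\sqrt{L(m,\delta/2)\,\mathrm W_1(\rho,\eta)+\frac{\mathrm{KL}(\eta\|\pi)+\ln\frac{4\sqrt m}\delta}{2m}}.\tag{1}$$

**Classical tools.** We use the inequalities of Hoeffding, McDiarmid and Donsker–Varadhan, Kantorovich–Rubinstein duality, McShane's extension theorem, and the following results.

- *Minimax* (Fan, 1953). Let $X$ be compact and convex, and let $Y$ be convex. If $F$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_X\sup_YF=\sup_Y\min_XF$.
- *Majorizing measures* (Talagrand, 1987). Every compact $E\subset\mathbb R^n$ carries a probability $\nu$ with
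$$\sup_{x\in E}\int_0^\infty\sqrt{\ln\tfrac1{\nu(\mathrm{Ball}(x,r))}}\,dr\le C\,\mathbb E_{G\sim\mathcal N(0,I)}\sup_{x\in E}\langle G,x\rangle.$$
- *Gaussian concentration* (Borell, 1975). Under a Gaussian law with covariance at most $\sigma^2I$, a $1$-Lipschitz function with median $M$ is at most $M-t$ with probability at most $\frac12e^{-t^2/(2\sigma^2)}$, for $t>0$.

The last two are needed only in Section 6.

## 3 An Isoperimetric Template

Our complexity involves the prior $\pi$ and a data-free reference measure $\mu$, which may be $\pi$ itself. For $u\in[0,1]$, put $g(u)=\sqrt{1\wedge\frac1m\ln\frac1u}$.

**Definition 3.1.** For a Borel set $B$ and $\eta\in\mathcal P(\mathcal H)$, let

$$J_\mu(B)=\int_0^1g\big(\mu(B^r)\big)\,dr,\qquad
\mathcal I_\mu(\eta\|\pi)=\sup_{\mathcal Q:\ H_\eta(\mathcal Q)\le1+\mathrm{KL}(\eta\|\pi)}\ \sum_{B\in\mathcal Q}\eta(B)J_\mu(B).$$

For a singleton, $J_\mu(\{h\})$ is a truncated Fernique–Talagrand integral. In $\mathcal I_\mu$, the KL divergence limits how finely $\eta$ may be cut. The cells are therefore large, and in high dimension their neighbourhoods can have mass close to one at radii where every ball is negligible.

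The template rests on a geometric lemma. On $\mathbb R^m$, write $|x|^2=\frac1m\sum_ix_i^2$, and let $\operatorname{dist}_\infty$ be the distance in the supremum norm.

**Lemma 3.2.** Let $\nu$ be a probability on a finite set $X\subset[-\frac12,\frac12]^m$. There are a point $o\in[-\frac12,\frac12]^m$ and sets $A_1,A_2,A_3\subset X$, each of mass at least $1/8$, such that

$$|x-o|\le7\max_{j\le3}\operatorname{dist}_\infty(x,A_j)\qquad\text{for all }x\in\mathbb R^m.$$

**Theorem 3.3.** Let $\pi,\mu\in\mathcal P(\mathcal H)$, and let $\xi_1,\dots,\xi_m:\mathcal H\to[-\frac12,\frac12]$ be measurable and $1$-Lipschitz for $d$. Let $\varepsilon$ be uniform on $\{\pm1\}^m$. There are a partition $\mathcal Q$ and a number $\tau\ge0$, both depending on $\varepsilon$, such that $\mathbb E\tau\le183$ and:

(i) $H_\eta(\mathcal Q)\le1+\mathrm{KL}(\eta\|\pi)$ for every $\eta\in\mathcal P(\mathcal H)$;

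(ii) $\big|\frac1m\sum_i\varepsilon_i\xi_i(h)\big|\le504\,J_\mu(B)+\tau/\sqrt m$ whenever $h\in B\in\mathcal Q$.

**Analysis of the template.** Lemma 3.2 says that if $o$ approximates $x$ badly, then one ternary digit certifies that a constant fraction of the mass is far from $x$. Iterating the lemma gives a short description of each predictor. The predictors that share a description form a cell, and the certificates bound the mass of the neighbourhoods of that whole cell.

The iteration follows the halving algorithm (Littlestone, 1988). The link between variance and separated sets is inspired by Mendelson & Vershynin (2003). The proof of the lemma also borrows the separation distance of Gromov (1999) and the extremal-cut argument used for expander decompositions (Spielman & Teng, 2011).

## 4 A PAC-Bayes Bound Interpolating at Every Scale

Let $L_{\mathcal S}\in[0,\infty]$ be the Lipschitz constant of $\Delta_{\mathcal S}^2$ for $d_{\mathcal H}$, and set

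$$\mathrm T_{\mathcal S}(\rho,\eta)=\min\Big\{2\mathrm W_d(\rho,\eta),\ \sqrt{L_{\mathcal S}\mathrm W_1(\rho,\eta)}\Big\}.$$

**Theorem 4.1.** Consider a $d$-Lipschitz problem, data-free $\pi,\mu\in\mathcal P(\mathcal H)$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $\rho,\eta\in\mathcal P(\mathcal H)$ satisfy

$$\mathbb E_\rho\Delta_{\mathcal S}\le\mathrm T_{\mathcal S}(\rho,\eta)+1008\,\mathcal I_\mu(\eta\|\pi)+\frac{366}{\sqrt m}+\sqrt{\frac{\ln\frac1\delta}{2m}}.\tag{2}$$

To relate (2) to interpolation, consider the area under the KL–Wasserstein trade-off curve:

$$\mathcal A_\mu(\rho)=\int_0^1\sqrt{1\wedge\frac1m\inf\big\{\mathrm{KL}(\eta\|\mu):\mathrm W_d(\rho,\eta)\le r\big\}}\ dr.$$

Every single $\eta$ gives $\mathcal A_\mu(\rho)\le\mathrm W_d(\rho,\eta)+\sqrt{\mathrm{KL}(\eta\|\mu)/m}$. The area uses a different $\eta$ at each scale.

**Proposition 4.2.** For all $\pi,\mu,\eta,\rho$:

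(i) if $\mu\ge\pi/2$, then $\mathcal I_\mu(\eta\|\pi)\le\sqrt{2(1+\mathrm{KL}(\eta\|\pi))/m}$;

(ii) $\mathcal I_\mu(\eta\|\pi)\le\mathbb E_{h\sim\eta}J_\mu(\{h\})$;

(iii) if $\rho(B)=1$, then $J_\mu(B)\le3\mathcal A_\mu(\rho)+2/\sqrt m$.

**Comparison with earlier bounds.** Under the hypothesis of (1), we have $L_{\mathcal S}\le L(m,\delta/2)$ with probability $1-\delta/2$. By (i), Theorem 4.1 then implies (1) up to an absolute constant, and without the $\ln\sqrt m$ term. This needs nothing more of the loss, since the discrete metric is always admissible.

By (ii), the theorem also contains chaining over $d$-balls, and so it covers deterministic predictors with no condition on $L_{\mathcal S}$. That special case is known: Li & Xu (2026, Theorem 2) prove a ball-integral bound in a distribution-dependent $L_2$ metric, which can be smaller than $d$. Our new ingredient is the passage from balls to sets, whose benefit appears in Section 6.

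**Why the partition is needed.** By (iii), $\mathcal I_\mu(\eta\|\pi)$ is controlled by the areas $\mathcal A_\mu(\eta(\cdot\,|B))$ of the conditioned posteriors. The area of the posterior alone does not bound the gap.

To see this, take $\mathbb R^m$ with the supremum norm and $\pi=\mathcal N(0,I)$. Let $z=(i,\omega)$ be uniform on $[m]\times\{\pm1\}$ and $\ell(h,z)=\Phi(-\omega h_i)$, where $\Phi$ is the normal distribution function. Let $X_i$ be the sum of the signs observed with index $i$. Put $\rho=\mathcal N(tu,I)$, with $u_i=\operatorname{sign}X_i$ and $t=m^{-1/4}$. Then $\mathrm W_d(\rho,\pi)\le t$ and $\mathrm{KL}(\rho\|\pi)\le mt^2/2$, so $\mathcal A_\pi(\rho)\le m^{-1/2}$. Yet

$$\mathbb E_\rho\Delta_{\mathcal S}\ge\Big(\Phi(t/\sqrt2)-\tfrac12\Big)\frac1m\sum_i|X_i|,$$

and the right side has expectation of order $m^{-1/4}$ by fact (A5) of Appendix A.

## 5 A Majorizing Measure Theorem for PAC-Bayes

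From now on $d=1\wedge d_{\mathcal H}$, as other Lipschitz constants follow by rescaling. The smallest expected gap that can be guaranteed under a KL budget $K$ is

$$\mathfrak M(K)=\sup_{d\text{-Lipschitz problems}}\ \mathbb E_{\mathcal S}\sup_{\mathrm{KL}(\eta\|\pi)\le K}\mathbb E_\eta\Delta_{\mathcal S}.$$

We compare it with two quantities that involve no learning problem:

$$\gamma(K)=\inf_\mu\sup_{\pi(B)\ge e^{-K}}J_\mu(B),\qquad\alpha(K)=\inf_\mu\sup_{\mathrm{KL}(\rho\|\pi)\le K}\mathcal A_\mu(\rho).$$

**Theorem 5.1.** For every $(\mathcal H,d_{\mathcal H},\pi)$, every $m\ge1$ and every $K\ge1$,

$$\mathfrak M(K)\ \asymp\ \frac1{\sqrt m}+\sup_{t\ge1}\frac{\gamma(tK)}t\ \asymp\ \frac1{\sqrt m}+\sup_{t\ge1}\frac{\alpha(tK)}t.\tag{3}$$

Moreover, there is one measure $\mu^\star$, depending only on $(\mathcal H,d_{\mathcal H},\pi,m)$, such that every $\eta$ with finite divergence satisfies

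$$\mathcal I_{\mu^\star}(\eta\|\pi)\le C\,\mathfrak M\big(1+\mathrm{KL}(\eta\|\pi)\big).\tag{4}$$

The supremum over $t$ accounts for posteriors that put mass $1/t$ on a set of prior mass $e^{-tK}$.

**Corollary 5.2.** Call a bound *valid* if, for every $d$-Lipschitz problem, it holds with probability at least $1/2$.

(i) Let $\Psi\ge0$ be nondecreasing. If "$\mathbb E_\eta\Delta_{\mathcal S}\le\Psi(\mathrm{KL}(\eta\|\pi))$ for all $\eta$" is valid, then
$$\mathcal I_{\mu^\star}(\eta\|\pi)\lesssim\Psi(\mathrm{KL}(\eta\|\pi))+m^{-1/2}$$
whenever the divergence is finite.

(ii) Let $b:\mathcal H\to[0,\infty)$. If "$\Delta_{\mathcal S}(h)\le b(h)$ for all $h$" is valid, then some $\mu$ satisfies $J_\mu(\{h\})\lesssim b(h)+m^{-1/2}$ for all $h$.

Thus no function of the KL divergence, even one tailored to the given space and prior, can be substituted into (1) to obtain a better rate than (2) for Lipschitz losses.

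**Relation to known converses.** The two-sided results of Liu (2025), Chu & Raginsky (2026) and Liu & Zadik (2026) describe a given Gaussian or Bernoulli process through its own increments. Theorem 5.1 describes the worst Lipschitz problem through $d$ and $\pi$. Our lower bound uses a tree of separated sets, an idea from the majorizing measure theorem (Talagrand, 1987; see also Mendel & Naor, 2013). The additional difficulty is that every leaf must keep prior mass $e^{-CK}$. Part (ii) of the corollary is a by-product, close in spirit to the classical theory of Lipschitz processes (Ledoux & Talagrand, 1991, Chapter 14).

## 6 Case Study: Gaussian Priors

Let $\mathcal H=\mathbb R^p$ be Euclidean, let the loss be $1$-Lipschitz, and let $\pi=\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\sigma_1^2\ge\dots\ge\sigma_p^2>0$. Define the partial trace

$$\mathrm{tr}_K=\sum_{i\le\min(K,m,p)}\sigma_i^2.$$

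**Corollary 6.1.** For $K\ge1$,

$$\mathfrak M(K)\lesssim\sqrt{\frac{1+K\,\mathrm{tr}_K}m},$$

and the reverse inequality holds when $K\sigma_1^2\le1$. With probability at least $1-\delta$, all $\rho,\eta$ satisfy

$$\mathbb E_\rho\Delta_{\mathcal S}\le\mathrm T_{\mathcal S}(\rho,\eta)+C\sqrt{\frac{1+K\,\mathrm{tr}_K+\ln\frac1\delta}m},\qquad K=1+\mathrm{KL}(\eta\|\pi).$$

**A polynomial gain.** Take $\sigma_i^2=1/(m\sqrt i)$ and $K=m^{2/3}$. Then $K\,\mathrm{tr}_K\le2$. So all posteriors within the budget have gap $O(m^{-1/2})$, in every dimension.

For comparison, shift $\pi$ by $w=\sqrt2\,m^{-1/6}$ along its first eigenvector to obtain $\rho$, so that $\mathrm{KL}(\rho\|\pi)=K$.

- *One-step interpolation.* If $\eta$ has mean $u$ in that direction, then $\mathrm W_1(\rho,\eta)\ge|w-u|$ and $\mathrm{KL}(\eta\|\pi)\ge mu^2/2$. With $L=L(m,\delta/2)$, the right side of (1) is thus at least $\min\{\sqrt{Lw/2},w/4\}$. This is of order $m^{-1/6}$ once $L\gtrsim m^{-1/6}$. Lipschitz problems can have $L$ of order one. Index $2^m$ disjoint balls of radius $1/2$ by $v\in\{\pm1\}^m$, use the loss $\frac12-\omega v_i(\frac12-\|h-h_v\|)$ on the ball centred at $h_v$ and $\frac12$ elsewhere, and apply (A5).
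- *Chaining over balls.* As $p\to\infty$, we have $\operatorname{tr}\Sigma\to\infty$, and the largest $\rho$-mass of a unit ball tends to $0$. By Fubini's theorem, $\mathbb E_\rho J_\mu(\{h\})\to1$ uniformly in $\mu$.
- *Euclidean sub-Gaussian increments.* The process $\langle G,h\rangle/\sqrt m$, with $G\sim\mathcal N(0,I)$, has such increments. Its largest posterior average within the budget is $\sqrt{2K/m}\,\|\Sigma^{1/2}G\|$. An argument based only on these increments must therefore pay the full trace.

## 7 Conclusion

For Lipschitz losses, the price of a KL budget is determined by the isoperimetry of the prior, and (2) attains it. Our results concern rates. The constants are too large for numerical certificates, so in practice (2) should be combined with (1) by a union bound. The measure $\mu^\star$ is in general not explicit. The converse covers each KL budget and all deterministic predictors, but we do not claim optimality for each joint budget on $\mathrm W_1$ and KL.

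## A Auxiliary Facts

**(A1)** If $\mu\ge\theta\mu'$, then $J_\mu\le J_{\mu'}+\sqrt{\ln(1/\theta)/m}$. This is subadditivity of the square root.

**(A2)** By data processing, $\sum_{B\in\mathcal Q}\eta(B)\ln\frac1{\pi(B)}\le H_\eta(\mathcal Q)+\mathrm{KL}(\eta\|\pi)$.

**(A3)** Let $\theta\in(0,1]$, and let $r_k\in[0,1]$ be given for some integers $k\ge0$ with $4^k\le m$. Suppose that a measurable $F:[0,1]\to[0,1]$ satisfies $F(r)\le e^{-\theta4^k}$ whenever $r<r_k$. Then

$$\sum_k2^kr_k\le2\sqrt{m/\theta}\int_0^1g(F(r))\,dr.$$

Indeed, $\sum_k2^k\mathbf 1\{r<r_k\}$ is at most twice its largest term, hence at most $2\sqrt{m/\theta}\,g(F(r))$.

**(A4)** The function $\tilde g(u)=\sqrt{\frac1m\ln\frac4{u+e^{-m}}}$ is Lipschitz on $[0,1]$. It is convex there, because $y\mapsto\sqrt{\ln(1/y)}$ is convex on $(0,e^{-1/2}]$. It satisfies $g\le\tilde g\le g+2/\sqrt m$.

**(A5)** Let $b\le m$, let $(i_t,\omega_t)_{t\le m}$ be i.i.d. uniform on $[b]\times\{\pm1\}$, and let $X_i=\sum_t\omega_t\mathbf 1\{i_t=i\}$. Then $\mathbb EX_i^2=m/b$ and $\mathbb EX_i^4\le4(m/b)^2$. Hölder's inequality gives $\mathbb E|X_i|\ge(\mathbb EX_i^2)^{3/2}(\mathbb EX_i^4)^{-1/2}$, so $\mathbb E\sum_i|X_i|\ge\frac12\sqrt{bm}$.

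**(A6)** The function $\mathfrak M$ is nondecreasing and satisfies

$$\mathfrak M(K)\ge\frac1{4\sqrt m},\qquad\mathfrak M(tK)\le t\,\mathfrak M(K)\quad(t\ge1).$$

For the first inequality, let the loss be a fair coin that does not depend on $h$, and use (A5) with $b=1$. For the second, replace $\eta$ by $\frac1t\eta+(1-\frac1t)\pi$, and use the convexity of KL and $\Delta_{\mathcal S}\ge0$. In particular, $\mathfrak M$ is continuous on $[1,\infty]$ once we set $\mathfrak M(\infty)=\lim_{K\to\infty}\mathfrak M(K)$.

## B Deferred Proofs

### B.1 Proof of Lemma 3.2

**Step 1: an extremal cut.** Among pairs of subsets of $X$ that both have mass at least $1/8$, choose $(A_1,A_2)$ maximising $r=\operatorname{dist}_\infty(A_1,A_2)\ge0$. Call $(A,B)$ a *cut* if $\|x-y\|_\infty>r$ for all $x\in A$ and $y\in B$. One side of every cut has mass below $1/8$.

Among cuts with $\nu(B)\le1/4$, choose one maximising $\nu(A)+2\nu(B)$. The cut $(X,\emptyset)$ has value $1$, so $\nu(A)\ge1/2$. Hence $\nu(B)<1/8$, and then $\nu(A)>3/4$.

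**Step 2: concentration on $A$.** Let $\nu_A=\nu(\cdot\,|A)$, and let $o_i\in[-\frac12,\frac12]$ be a median of $x_i$ under $\nu_A$. For $t\ge o_i$, put $A'=A\cap\{x_i\le t\}$ and $B'=A\cap\{x_i>t+r\}$. This is a cut with $\nu(A')\ge3/8$, so $\nu(B')<1/8$.

The cut $(A',B\cup B')$ therefore competes in Step 1. This gives $\nu(A')+2\nu(B')\le\nu(A)$, that is,

$$\nu_A(x_i>t+r)\le\tfrac12\,\nu_A(x_i>t).$$

The lower tail is symmetric. Hence $\nu_A(|x_i-o_i|>kr)\le2^{-k}$ for all integers $k\ge0$, and

$$\mathbb E_{\nu_A}|x-o|^2\le r^2\sum_{k\ge0}(2k+1)2^{-k}=6r^2.$$

This also holds when $r=0$.

**Step 3: conclusion.** By Markov's inequality, $A_3=\{x\in X:|x-o|\le3r\}$ has mass at least $\frac34\cdot\frac13=\frac14$. Given $x\in\mathbb R^m$, let $D=\max_j\operatorname{dist}_\infty(x,A_j)$. Then $r\le2D$. Since $|\cdot|\le\|\cdot\|_\infty$, we get $|x-o|\le D+3r\le7D$. ∎

### B.2 Proof of Theorem 3.3

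Round each $\xi_i(h)$ to a nearest point of $\{-\frac12+\frac jm:0\le j\le m\}$. This gives a measurable map $x$ from $\mathcal H$ to a finite grid $X$, with

$$\|x(h)-\xi(h)\|_\infty\le\tfrac1{2m},\qquad\|x(h)-x(h')\|_\infty\le d(h,h')+\tfrac1m.$$

Let $\nu$ be the image of $\mu$ under $x$, and let $q=\lfloor\log_4m\rfloor$. All ties are broken by fixed rules.

**Step 1: a ternary tree.** We attach a set $V_w\subset X$ to each word $w$ over $\{1,2,3\}$, starting from $V_\emptyset=X$. If $\nu(V_w)>0$, apply Lemma 3.2 to $\nu(\cdot\,|V_w)$ on $V_w$, obtaining $o_w$ and sets $A_{w,j}$. Otherwise let $o_w=0$ and $A_{w,j}=\emptyset$, which is at infinite distance from every point. Put $V_{wj}=V_w\setminus A_{w,j}$. Then

$$\nu(V_w)\le(7/8)^{|w|}\le e^{-|w|/8}.$$

Each $h$ follows a path in the tree: from $w$, it moves to a child $wj$ maximising $\operatorname{dist}_\infty(x(h),A_{w,j})$.

Let $N_0=\{0\}$ and, for $k\ge1$, let $N_k=\{0\}\cup\{o_w:|w|<4^k\}$. Then $\#N_k\le3^{4^k}$. Let $P_k(h)$ be a point of $N_k$ nearest to $x(h)$ for $|\cdot|$, and let $e_k(h)=|x(h)-P_k(h)|$. These errors are nonincreasing in $k$, and $e_0\le1/2$. If $k\ge1$ and $w$ is the node at depth $4^k$ on the path of $h$, then Lemma 3.2, applied at each ancestor of $w$, gives

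$$\operatorname{dist}_\infty\big(x(h),X\setminus V_w\big)\ge e_k(h)/7.\tag{5}$$

**Step 2: cells with light neighbourhoods.** For $1\le l\le q$, put

$$a_l(h)=\lfloor4^le_l(h)/7\rfloor,\qquad r_l(h)=4^{-l}(a_l(h)-1)_+.$$

Then $e_l\le7r_l+14\cdot4^{-l}$. Let $\mathcal Q_0=\{\mathcal H\}$. For $1\le k\le q$, let $\mathcal Q_k$ classify predictors by their node at depth $4^k$ and by $(a_1,\dots,a_k)$. Then

$$\#\mathcal Q_k\le3^{4^k}2^{k(k+1)}\le e^{2\cdot4^k}.$$

Let $B$ be a nonempty Borel subset of a cell of $\mathcal Q_k$, and let $1\le l\le k$. The points of $B$ share the value $r_l$ and the node $w$ at depth $4^l$. If $d(h',B)<r_l$, then some $h\in B$ satisfies

$$\|x(h)-x(h')\|_\infty<r_l+\tfrac1m\le4^{-l}a_l\le e_l(h)/7.$$

By (5), $x(h')\in V_w$. Hence $\mu(B^r)\le e^{-4^l/8}$ for $r<r_l$. Fact (A3) gives $\sum_{l=1}^k2^lr_l\le6\sqrt m\,J_\mu(B)$, and so

$$\sum_{l=0}^k2^le_l(h)\le42\sqrt m\,J_\mu(B)+15\qquad\text{for all }h\in B.\tag{6}$$

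**Step 3: chaining and stopping.** Put $Y(v)=m^{-1/2}\sum_i\varepsilon_iv_i$. For $|v|\le1$ and $\lambda,t\ge0$, Hoeffding's inequality gives

$$\mathbb P\big(|Y(v)|>\lambda|v|+t\big)\le2e^{-\lambda^2/2-t^2/2}.\tag{7}$$

Define

$$\tau_1=\sum_{l=1}^q\ \max_{v\in N_l-N_{l-1}}\big(|Y(v)|-3\cdot2^l|v|\big)_+,$$

where $N_l-N_{l-1}$ is the set of differences. Integrating (7) in $t$ gives $\mathbb E\tau_1\le3\sum_{l\ge1}9^{4^l}e^{-4.5\cdot4^l}\le1$.

For $0\le k<q$, let

$$F_k(t)=\big\{h:|Y(x(h)-P_k(h))|>6\cdot2^ke_k(h)+t\big\}.$$

By (7), Fubini's theorem and Markov's inequality,

$$\mathbb P\big(\pi(F_k(t))>e^{-13\cdot4^k}\big)\le2e^{-5\cdot4^k-t^2/2}.$$

Let $\tau_2$ be the least integer $t\ge0$ such that $\pi(F_k(t))\le e^{-13\cdot4^k}$ for all $k<q$. Summing the last bound over $k$ and $t$ gives $\mathbb E\tau_2\le1$.

Let $k(h)$ be the least $k<q$ with $h\notin F_k(\tau_2)$, and let $k(h)=q$ if there is none. By Cauchy–Schwarz, $|Y(x-P_q)|\le\sqrt m\,e_q\le2^{q+1}e_q$. So in both cases $|Y(x-P_k)|\le6\cdot2^ke_k+\tau_2$ at $k=k(h)$. Since $P_0=0$ and $|P_l-P_{l-1}|\le2e_{l-1}$, telescoping gives

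$$|Y(x(h))|\le12\sum_{l=0}^{k(h)}2^le_l(h)+\tau_1+\tau_2.$$

Let $\mathcal Q$ consist of the nonempty sets $B\cap\{h:k(h)=k\}$, with $0\le k\le q$ and $B\in\mathcal Q_k$. Using (6) and adding the rounding error proves (ii), with $\tau=181+\tau_1+\tau_2$.

**Step 4: entropy of the partition.** Define the code length

$$\varphi(h)=\ln\#\mathcal Q_{k(h)}+(k(h)+1)\ln2.$$

It is constant on each cell of $\mathcal Q$, and the sum of $e^{-\varphi}$ over the cells is at most $1$. Hence $H_\eta(\mathcal Q)\le\mathbb E_\eta\varphi$.

For $k\ge1$, the set $\{k(h)=k\}$ has $\pi$-mass at most $e^{-13\cdot4^{k-1}}$, and $\varphi\le3\cdot4^k$ on it. Therefore

$$\mathbb E_\pi e^\varphi\le2+\sum_{k\ge1}e^{-4^{k-1}}<e.$$

The Donsker–Varadhan inequality gives $\mathbb E_\eta\varphi\le\mathrm{KL}(\eta\|\pi)+1$, which proves (i). ∎

### B.3 Proofs of Theorem 4.1 and Proposition 4.2

**Theorem 4.1.** Let $F(\mathcal S)=\sup_\eta\{\mathbb E_\eta\Delta_{\mathcal S}-1008\,\mathcal I_\mu(\eta\|\pi)\}$. Draw an independent sample $(z_i')$ and put $\xi_i=\frac12(\ell(\cdot,z_i')-\ell(\cdot,z_i))$. The penalty does not depend on the data, so symmetrisation gives

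$$\mathbb EF\le2\,\mathbb E\sup_\eta\Big\{\mathbb E_\eta\Big|\frac1m\sum_i\varepsilon_i\xi_i\Big|-504\,\mathcal I_\mu(\eta\|\pi)\Big\}\le\frac{366}{\sqrt m}.\tag{8}$$

The second inequality is Theorem 3.3, applied conditionally on both samples. Its partition is admissible in Definition 3.1 for every $\eta$.

Changing one observation changes $F$ by at most $1/m$. McDiarmid's inequality now proves (2) for $\rho=\eta$. Finally,

$$|\Delta_{\mathcal S}(h)-\Delta_{\mathcal S}(h')|\le\min\Big\{2d(h,h'),\sqrt{L_{\mathcal S}d_{\mathcal H}(h,h')}\Big\}.$$

Integrating against couplings and using Jensen's inequality gives $\mathbb E_\rho\Delta_{\mathcal S}\le\mathbb E_\eta\Delta_{\mathcal S}+\mathrm T_{\mathcal S}(\rho,\eta)$. ∎

**Proposition 4.2.** For (i), combine $J_\mu(B)\le\sqrt{\ln(2/\pi(B))/m}$ with Jensen's inequality and (A2). For (ii), note that $J_\mu(B)\le J_\mu(\{h\})$ when $h\in B$.

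For (iii), suppose $\mathrm W_d(\rho,\eta)\le r/2$. Then $\mathbb E_\eta d(\cdot,B)\le r/2$, so $\eta(B^r)\ge1/2$. Data processing gives

$$\ln\frac1{\mu(B^r)}\le2\,\mathrm{KL}(\eta\|\mu)+2\ln2.$$

Optimising over $\eta$ and integrating in $r$ yields $J_\mu(B)\le2\sqrt2\,\mathcal A_\mu(\rho)+\sqrt{2\ln2/m}$. ∎

### B.4 Expansion or a hard problem

The next lemma is the core of the converse. It says that heavy sets expand quickly unless some learning problem has a large gap on a heavy set.

**Lemma B.1.** Let $\mu\in\mathcal P(\mathcal H)$ and $\kappa\ge1$. There are a number $a\ge0$ and a Borel set $G$ with $\mu(G)\ge1/2$ such that:

(i) $J_\mu(B)\le4(a+1)/\sqrt m$ whenever $\mu(B\cap G)\ge e^{-\kappa}$;

(ii) for some $d$-Lipschitz problem with finite $\mathcal Z$, there is a sample-dependent Borel set $A_{\mathcal S}$ with

$$\mu(A_{\mathcal S})\ge e^{-7\kappa},\qquad\mathbb E\inf_{h\in A_{\mathcal S}}\Delta_{\mathcal S}(h)\ge\frac{a-14}{48\sqrt m}.$$

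*Proof.* Let $q=\lfloor\log_4(m\wedge\kappa)\rfloor$. Put $p_k=e^{-4^k}$ for $0\le k\le q$, and $p_{q+1}=e^{-2\kappa}$.

**Step 1: labelling the points.** We define Borel labels $s_0,\dots,s_q$ in turn. The label $s_k$ takes one of the $2k+2$ values $1,\frac12,\frac14,\dots,4^{-k},0$. A *class of order $k$* is a level set of $(s_0,\dots,s_{k-1})$, and the only class of order $0$ is $\mathcal H$.

Fix a class $\Lambda$ of order $k$. Call a Borel set $U\subset\Lambda$ *$s$-isolated* if

$$\mu(U)\ge p_{k+1}\quad\text{and}\quad\mu(U^s\cap\Lambda)<p_k.$$

For $s=1,\frac12,\dots,4^{-k}$ in this order, remove $s$-isolated sets from what remains of $\Lambda$ until the remainder contains none. Call the removed sets *pieces of level $k$*, and give their points the label $s_k=s$. Points that are never removed get $s_k=0$. The pieces of level $k$ are disjoint, so there are at most $1/p_{k+1}$ of them.

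Suppose that $U\subset\Lambda$ has a constant label $s_k<1$ and that $\mu(U)\ge p_{k+1}$. Then $U$ lay in the remainder at the end of the preceding round, whose radius was $2s_k$, or $4^{-k}$ if $s_k=0$. It is therefore not isolated at that radius, and

$$\mu(U^{t_k}\cap\Lambda)\ge p_k,\qquad\text{where }t_k=2s_k+4^{-k}.\tag{9}$$

Put $v=\sum_{k=0}^q2^ks_k$, and let $a\ge0$ be a $\mu$-median of $v$. Both $G=\{v\le a\}$ and $E=\{v\ge a\}$ have mass at least $1/2$.

**Step 2: proof of (i).** There are at most $2^{q+1}(q+1)!\le e^{4^q}\le e^\kappa$ classes of order $q+1$, and $G$ is a union of such classes. One of them, $\Lambda_{q+1}\subset G$, therefore satisfies $\mu(B\cap\Lambda_{q+1})\ge p_{q+1}$.

Let $s_0,\dots,s_q$ be its labels, let $\Lambda_k$ be the class of order $k$ containing it, and let $R_k=\sum_{l=k}^qt_l$. If $R_k<1$, then $s_l<1$ for all $l\ge k$. Applying (9) at levels $q,q-1,\dots,k$ then gives $\mu(B^{R_k}\cap\Lambda_k)\ge p_k$.

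For $r\in[0,1)$, let $k$ be the largest index with $r<R_k$. It exists because $R_0\ge1$. If $k<q$, then $R_{k+1}\le r<1$, so $\mu(B^r)\ge p_{k+1}$. If $k=q$, we use $\mu(B^r)\ge e^{-\kappa}$ and $m\wedge\kappa<4^{q+1}$. In both cases $g(\mu(B^r))\le2^{k+1}/\sqrt m$. The values of $r$ with a given $k$ form an interval of length at most $t_k$, so

$$\sqrt m\,J_\mu(B)\le\sum_{k=0}^q2^{k+1}t_k\le4a+4.$$

**Step 3: selecting levels.** Fix $h\in E$. Call $k$ a *record* if $s_k(h)>0$ and $s_k(h)>s_l(h)$ for all $l>k$. For each $k$ with $s_k>0$, there is a record $k'\ge k$ with $s_{k'}\ge s_k$. Hence the sum of $2^ks_k$ over the records is at least $v/2\ge a/2$.

Discard the records $k\le2$, which contribute at most $7$. Of the others, keep the parity class with the larger sum. This defines a set of levels $\mathsf P(h)$, depending only on the labels of $h$, with

$$\sum_{k\in\mathsf P(h)}2^ks_k(h)\ge\frac{a-14}4.\tag{10}$$

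The elements of $\mathsf P(h)$ are at least $3$ and have the same parity. The label is at least halved from each element to the next.

**Step 4: a separated tree with heavy leaves.** Start from the set $E$ and run stages $k=0,\dots,q$. At stage $k$, first *trim* each current set to a heaviest level set of $(s_k,\mathbf 1\{k\in\mathsf P\})$. This divides its mass by at most $4(k+1)$. Call the result $A$.

If $k\notin\mathsf P$ on $A$, pass $A$ to the next stage. Otherwise, let $s$ be the value of $s_k$ on $A$ and let $b=4^k/2$. We *split* $A$ into $2^b$ subsets, at mutual distance at least $s$ and each of mass at least $\frac12p_{k+1}\mu(A)$, and pass these on.

To see that the split is possible, put $M_k=2\cdot8^{k+1}(k+1)!$. By induction, $\ln M_k\le3\cdot4^k$ for all $k$, and $\ln M_k\le\frac7{30}4^k$ for $k\ge3$. Earlier splits on the branch of $A$ occurred only at levels among $k-2,k-4,\dots$. Therefore

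$$\mu(A)\ge M_k^{-1}\exp\big(-4^{k-1}-4^{k-3}-\cdots\big)\ge\exp\big(-(\tfrac7{30}+\tfrac4{15})4^k\big)=e^{-b}.$$

The set $A$ lies in one class of order $k$ and is covered by $s$-isolated pieces of that class. Set $A'=A$. As long as $\mu(A')\ge\mu(A)/2$, one of these pieces, $U$, satisfies $\mu(U\cap A')\ge\frac12p_{k+1}\mu(A)$. Make $U\cap A'$ a child, and delete $U^s$ from $A'$. Each deletion removes mass less than $p_k=e^{-2b}$. Since $b\ge32$, we have $2^be^{-2b}\le\frac12e^{-b}$, so the procedure produces $2^b$ children. They are $s$-separated by construction.

Each set left after stage $q$ is a *leaf*. Its mass is at least

$$M_q^{-1}\prod_{k=0}^qp_{k+1}\ge\exp\big(-3\kappa-\tfrac43\kappa-2\kappa\big)\ge e^{-7\kappa}.$$

For every point $h$ of a leaf, the levels at which its branch was split are exactly those of $\mathsf P(h)$.

**Step 5: the learning problem.** For a splitting node $w$, write $k_w$, $s_w$ and $b_w$ for its parameters, and index its children by $\{\pm1\}^{b_w}$. An observation is $z=(i_w,\omega_w)_w$, with independent components that are uniform on $[b_w]\times\{\pm1\}$. On a leaf whose branch takes the child $u^w$ at $w$, define

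$$f_z=\frac14\sum_{w\text{ on the branch}}s_w\,\omega_w\,u^w_{i_w}.$$

The $s_w$ are at most $1$ and are at least halved along a branch, so $|f_z|\le1/2$. Two leaves whose branches part at $w$ are at distance at least $s_w$, and their values differ by at most $2\cdot\frac14\cdot2s_w=s_w$. Thus $f_z$ is $1$-Lipschitz on the union of the leaves. Extend it to $\mathcal H$ by McShane's theorem, clip it to $[-\frac12,\frac12]$, and set $\ell(\cdot,z)=\frac12-f_z$. The population risk is $1/2$ on every leaf.

Let $X_{w,i}$ be the sum of the signs $\omega_w$ over the observations with $i_w=i$. Descend the tree by choosing $u^w$ with $u_i^wX_{w,i}=|X_{w,i}|$, and let $A_{\mathcal S}$ be the leaf reached. On that leaf,

$$\Delta_{\mathcal S}=\frac1{4m}\sum_{w\text{ visited}}s_w\sum_i|X_{w,i}|.$$

Whether $w$ is visited depends only on the data at its strict ancestors, so this event is independent of $(X_{w,i})_i$. Since $b_w\le m$, fact (A5) and (10) give

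$$\mathbb E\inf_{A_{\mathcal S}}\Delta_{\mathcal S}\ge\mathbb E\sum_{w\text{ visited}}\frac{s_w}8\sqrt{\frac{b_w}m}\ge\frac1{12\sqrt m}\,\mathbb E\sum_{w\text{ visited}}2^{k_w}s_w\ge\frac{a-14}{48\sqrt m}.\qquad∎$$

### B.5 Constructing the reference measure

**Lemma B.2.** For each $K\in[1,\infty]$, there is $\mu_K\in\mathcal P(\mathcal H)$ such that $J_{\mu_K}(B)\le C\,\mathfrak M(K)$ for every Borel set $B$ with $\pi(B)\ge e^{-K}$ and $\pi(B)>0$.

*Proof.* First let $K<\infty$. Write $\mathcal B=\{B:\pi(B)\ge e^{-K}\}$, and let $\mathcal U$ be the set of probabilities whose density with respect to $\pi$ is at most $e^K$.

**Step 1: serving a quarter of the sets.** Let $P$ be a finitely supported distribution on $\mathcal B$, and let $\mu=\mathbb E_{B\sim P}\,\pi(\cdot\,|B)\in\mathcal U$. Apply Lemma B.1 to $\mu$ with $\kappa=6K$.

We have $\pi(A_{\mathcal S})\ge e^{-K}\mu(A_{\mathcal S})\ge e^{-43K}$. The posterior $\pi(\cdot\,|A_{\mathcal S})$ therefore shows that $(a-14)/(48\sqrt m)\le\mathfrak M(43K)$. By (A6), $4(a+1)/\sqrt m\le C\,\mathfrak M(K)$.

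Let $G'=G\cap\{d\mu/d\pi\ge1/8\}$. Then $\mathbb E_P\,\pi(G'|B)=\mu(G')\ge3/8$, so $\pi(G'|B)\ge1/8$ with $P$-probability at least $1/4$. For such $B$,

$$\mu(B\cap G)\ge\tfrac18\,\pi(B\cap G')\ge e^{-K}/64\ge e^{-6K}.$$

Lemma B.1(i) gives $J_\mu(B)\le C\,\mathfrak M(K)$ for these sets, which we call *served*.

**Step 2: serving the sets on average.** Condition $P$ on the sets not yet served and repeat Step 1. This produces finitely many measures $\mu^1,\mu^2,\dots\in\mathcal U$. The round $i(B)$ in which $B$ is served satisfies $P(i(B)>j)\le(3/4)^j$, so $\mathbb E_P\,i(B)\le4$.

Let $\bar\mu\in\mathcal U$ give weight $2^{-i}$ to $\mu^i$ and the remaining weight to $\pi$. By (A1) and Jensen's inequality,

$$\mathbb E_PJ_{\bar\mu}(B)\le C\,\mathfrak M(K)+2/\sqrt m.$$

**Step 3: serving all sets.** Identified with its densities, $\mathcal U$ is convex and weakly compact in $L^2(\pi)$. By (A4), the map $\mu\mapsto\mathbb E_P\int_0^1\tilde g(\mu(B^r))\,dr$ is convex and norm-continuous, hence weakly lower semicontinuous. It is linear in $P$. The minimax theorem, Step 2 and (A4) give $\mu_K\in\mathcal U$ with

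$$\sup_{B\in\mathcal B}J_{\mu_K}(B)\le C\,\mathfrak M(K)+4/\sqrt m.$$

The last term is absorbed by (A6).

**Step 4: the case $K=\infty$.** Let $\beta=C\,\mathfrak M(\infty)$, with the constant obtained for finite $K$. If $\beta\ge1/4$, any measure works, because $J_\mu\le1\le4\beta$.

Otherwise, $J_{\mu_K}(B)\le\beta$ forces $g(\mu_K(B^{2\beta}))\le1/2$, and hence $\mu_K(B^{2\beta})\ge e^{-m}$. Take finitely many points of $\operatorname{supp}\pi$ at mutual distances above $6\beta$. For large $K$, the last inequality applies to the balls of radius $\beta$ around them. The $2\beta$-neighbourhoods of these balls are disjoint, so there are at most $e^m$ points. Thus $\operatorname{supp}\pi$ has a finite $6\beta$-net.

Push $\mu_K\ll\pi$ to the nearest points of this net. This increases $J$ by at most $6\beta$. The resulting measures lie in a finite-dimensional simplex, so they have a limit point $\mu_\infty$ as $K\to\infty$. Since $g$ is bounded and continuous, $J_{\mu_\infty}(B)\le7\beta$ whenever $\pi(B)>0$. ∎

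### B.6 Proofs of Theorem 5.1 and Corollary 5.2

**Step 1: the formula with $\gamma$.** Put $\beta=\sup_{t\ge1}\gamma(tK)/t$. Lemma B.2 and (A6) give $\beta+m^{-1/2}\lesssim\mathfrak M(K)$.

Conversely, for each $i\ge0$, choose $\nu_i$ such that $J_{\nu_i}(B)\le2^i\beta+m^{-1/2}$ whenever $\pi(B)\ge e^{-2^iK}$. Let $\mu=\sum_i2^{-i-1}\nu_i$. Given $B$ with $\pi(B)>0$, take the least suitable $i$. By (A1) and $\sqrt{i+1}\le2^i$,

$$J_\mu(B)\le2^i\Big(\beta+\frac2{\sqrt m}\Big)\le\Big(1+\frac2K\ln\frac1{\pi(B)}\Big)\Big(\beta+\frac2{\sqrt m}\Big).$$

By (A2), $\mathcal I_\mu(\eta\|\pi)\le7(\beta+2/\sqrt m)$ whenever $\mathrm{KL}(\eta\|\pi)\le K$. Then (8) gives $\mathfrak M(K)\lesssim\beta+m^{-1/2}$.

**Step 2: one measure for all budgets.** For $j\ge0$, let

$$K_j=\sup\{K\ge1:\mathfrak M(K)\le2^j\mathfrak M(1)\}\in[1,\infty].$$

By continuity, $\mathfrak M(K_j)\le2^j\mathfrak M(1)$. Put $\mu^\star=\sum_j2^{-j-1}\mu_{K_j}$.

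Given $B$ with $\pi(B)>0$, let $K_B=1+\ln(1/\pi(B))$, and take the least $j$ with $\mathfrak M(K_B)\le2^j\mathfrak M(1)$. Then $K_B\le K_j$. Lemma B.2, (A1) and (A6) give, for every $K\ge1$,

$$J_{\mu^\star}(B)\lesssim2^j\mathfrak M(1)\le2\,\mathfrak M(K_B)\le2\,(1+K_B/K)\,\mathfrak M(K).$$

By (A2), whenever $\mathrm{KL}(\eta\|\pi)\le K$ and $H_\eta(\mathcal Q)\le K$,

$$\sum_{B\in\mathcal Q}\eta(B)J_{\mu^\star}(B)\lesssim\mathfrak M(K).\tag{11}$$

The choice $K=1+\mathrm{KL}(\eta\|\pi)$ proves (4).

**Step 3: the formula with $\alpha$.** Proposition 4.2(iii), applied to $\rho=\pi(\cdot\,|B)$, gives $\gamma(K)\le3\alpha(K)+2/\sqrt m$. By Step 1 and (A6), it remains to show that $\alpha(K)\lesssim\mathfrak M(K)$.

Take $\mu=(\mu^\star+\pi)/2$ and any $\rho$ with $\mathrm{KL}(\rho\|\pi)\le K$. For $0\le k\le q=\lfloor\log_4(m\wedge K)\rfloor$, let

$$w_k=\inf\big\{\mathrm W_d(\rho,\eta):\eta\le e^{4^k}\mu\big\}.$$

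The integrand of $\mathcal A_\mu(\rho)$ is at most $2^k/\sqrt m$ for $r>w_k$. It never exceeds $3\cdot2^q/\sqrt m$, because $\mathrm{KL}(\rho\|\mu)\le2K$. Hence

$$\sqrt m\,\mathcal A_\mu(\rho)\le1+3\sum_{k=0}^q2^kw_k.$$

By Kantorovich–Rubinstein duality and the minimax theorem in $L^2(\mu)$, there is a $1$-Lipschitz $f_k$ with $\mathbb E_\rho f_k-\mathbb E_\eta f_k\ge w_k-4^{-k}$ for all $\eta\le e^{4^k}\mu$. Choose $\theta_k$ with

$$\mu(f_k\ge\theta_k)\ge e^{-4^k}\ge\mu(f_k>\theta_k).$$

Put $r_k(h)=4^{-k}\lfloor4^k(f_k(h)-\theta_k)_+\rfloor$, which lies in $[0,1]$ because $d\le1$. The choice $\eta=\mu(\cdot\,|f_k\ge\theta_k)$ gives $w_k\le\mathbb E_\rho r_k+2\cdot4^{-k}$.

Let $\mathcal Q$ be the partition into level sets of $(r_0,\dots,r_q)$. It has at most $\prod_k(4^k+1)\le e^{4^q}\le e^K$ cells. If $B$ is a cell and $r$ is less than the value of $r_k$ on $B$, then $B^r\subset\{f_k>\theta_k\}$. By (A3), $\sum_k2^kr_k\le2\sqrt m\,J_\mu(B)$ on $B$. Therefore

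$$\mathcal A_\mu(\rho)\le\frac{13}{\sqrt m}+6\sum_{B\in\mathcal Q}\rho(B)J_\mu(B)\lesssim\mathfrak M(K),$$

by (A1), (11) and (A6). This completes the proof of Theorem 5.1. ∎

**Corollary 5.2.** Let $F$ be the supremum of $\mathbb E_\eta\Delta_{\mathcal S}$ over a fixed family of posteriors. McDiarmid's inequality gives $\mathbb P(F\le\mathbb EF-m^{-1/2})\le e^{-2}<1/2$. So a constant that bounds $F$ with probability $1/2$ is at least $\mathbb EF-m^{-1/2}$.

For (i), this gives $\mathfrak M(K)\le\Psi(K)+m^{-1/2}$. If $K=\mathrm{KL}(\eta\|\pi)\ge1$, use (4) and $\mathfrak M(1+K)\le2\,\mathfrak M(K)$. If $K<1$, use (4) and $\mathfrak M(2)\lesssim m^{-1/2}$, which follows from (8) and Proposition 4.2(i).

For (ii), consider each nonempty set $T_j=\{h:b(h)\le2^j/\sqrt m\}$, with $j\ge0$. Take a discrete prior whose atoms form a dense subset of $T_j$. For this prior, $\mathfrak M(\infty)\le(2^j+1)/\sqrt m$. Lemma B.2 gives a measure $\nu_j$ with $J_{\nu_j}(\{h\})\lesssim2^j/\sqrt m$ at the atoms. The bound extends to $T_j$, because $h\mapsto J_{\nu_j}(\{h\})$ is $1$-Lipschitz. Take $\mu\ge\sum_j2^{-j-1}\nu_j$, and apply (A1) with the least $j$ such that $h\in T_j$. ∎

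### B.7 Proof of Corollary 6.1

Work in an eigenbasis of $\Sigma$, and let $n=\min(\lfloor K\rfloor,m,p)$.

**Step 1: upper bound.** Write $h=(x,y)\in\mathbb R^n\times\mathbb R^{p-n}$ and $\pi=\pi'\otimes\pi''$. Let $E=\{x:\sum_{i\le n}x_i^2/\sigma_i^2\le12K\}$. Chernoff's bound gives

$$\pi'(E^c)\le2^{n/2}e^{-3K}\le e^{-K}/2.$$

By Cauchy–Schwarz, $\mathbb E\sup_{x\in E}\langle G,x\rangle\le\sqrt{12K\,\mathrm{tr}_K}$. Let $\nu$ be a majorizing measure on $E$, and put $\mu=\frac12\pi+\frac12\,\nu\otimes\pi''$.

If $\pi(B)\ge e^{-K}$, then some $x\in E$ has a section $B_x$ with $\pi''(B_x)\ge e^{-K}/2$. Let $r_0=\sigma_{n+1}\sqrt{2K}$, with $r_0=0$ if $n=p$. By Gaussian concentration, the points within distance $r_0$ of $B_x$ have $\pi''$-mass at least $1/2$. Hence

$$\mu(B^{r_0+r})\ge\tfrac14\,\nu(\mathrm{Ball}(x,r))\qquad(r\ge0).$$

Radii below $r_0$ occur only if $n<p$. For them we use $\mu(B)\ge e^{-2K}$ and $m\wedge2K\le4n$. Together these estimates give

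$$\sqrt m\,J_\mu(B)\le2r_0\sqrt n+C\sqrt{K\,\mathrm{tr}_K}+2.$$

Since $nr_0^2\le2K\,\mathrm{tr}_K$, we obtain $\gamma(K)\lesssim\sqrt{(1+K\,\mathrm{tr}_K)/m}$.

The eigenvalues are nonincreasing, so $\mathrm{tr}_{tK}\le2t\,\mathrm{tr}_K$ for $t\ge1$. Formula (3) now gives the bound on $\mathfrak M$. Theorem 4.1 with $\mu^\star$, together with (4), gives the statement in probability.

**Step 2: lower bound.** Assume $K\sigma_1^2\le1$. Put $a_i=\sigma_i^2\sqrt{K/\mathrm{tr}_K}$, so that $\sum_{i\le n}a_i^2/\sigma_i^2=K$. For $u\in\{\pm1\}^n$, let

$$B_u=\{h:u_ih_i\ge a_i\text{ for all }i\le n\}.$$

For $t\ge0$, a standard Gaussian exceeds $t$ with probability at least $e^{-t^2-2}$. Hence $\pi(B_u)\ge e^{-K-2n}\ge e^{-3K}$.

For $4^k\le n$, let $r_k=2^{k-1}a_{4^k}$. This is at most $\frac12\sigma_1\sqrt K\le\frac12$. If $d(h,B_u)<r_k$, then fewer than a quarter of the indices $i\le4^k$ satisfy $u_ih_i\le0$. For fixed $h$ and uniform $u$, Hoeffding's inequality bounds the probability of this event by $e^{-4^k/8}$. So, for every $\mu$,

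$$\mathbb E_u\,\mu(B_u^r)\le e^{-4^k/8}\qquad(r<r_k).$$

By (A4), Jensen's inequality and (A3),

$$\mathbb E_uJ_\mu(B_u)+\frac2{\sqrt m}\ge\int_0^1g\big(\mathbb E_u\,\mu(B_u^r)\big)\,dr\ge\frac1{6\sqrt m}\sum_k2^kr_k\ge\frac1{36\sqrt m}\sum_{i\le n}a_i.$$

The last step uses that the $a_i$ are nonincreasing. Since $\sum_{i\le n}a_i=\sqrt{K\,\mathrm{tr}_K}$, we get

$$\gamma(3K)\ge\frac1{36}\sqrt{\frac{K\,\mathrm{tr}_K}m}-\frac2{\sqrt m},$$

and (3) concludes the proof. ∎
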